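# Solving Partially Observable Stochastic Games beyond Public Observations: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for two-player zero-sum partially observable stochastic games (POSGs) scale best when the players need not reason about nested beliefs. POSGs with public observations achieve this by giving each player a private state and making every observation public and dependent on one player only. We classify all relaxations of this model obtained by adding a fixed *sensor*, that is, an arbitrary random map from inputs of both players to outputs for both players. Our results are: (1) if the matrix of the sensor consists of rank-one blocks, the value can be approximated in polynomial time for any fixed number of private states; (2) with every other sensor, games with only two private states per player can simulate all zero-sum POSGs, and approximating their value is EXP-complete; (3) the same condition decides whether nested beliefs have a compact summary. The separation needs no unproven complexity assumption.

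## Introduction

Patrolling, pursuit and network defense are dynamic conflicts in which both sides act on partial information. They are naturally modeled as zero-sum POSGs. Solving them is difficult because of *nested beliefs*: a player has to consider the state, the opponent's belief about the state, the opponent's belief about his own belief, and so on.

Horák and Bošanský (2019) found a class with two-sided uncertainty in which this regress stops. In their *POSGs with public observations* (PO-POSGs), each player sees his own state. Each observation is generated by the state and action of a single player and is seen by both. A pair of ordinary beliefs then suffices for value iteration. They proposed relaxing the factorization as future work.

The restrictions exclude many common sources of information. A proximity alarm depends on the positions of both players. A camera gives the defender a reading that the attacker does not see. One would like to know which such sources can be added without losing tractability, and whether weak sources lead to intermediate classes.

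In this paper, we answer this question for every finite source. We extend PO-POSGs by a sensor $W$ and give the following contributions. (1) We show that a rank condition on $W$, called *separability*, preserves the belief-based dynamic program. (2) We show that every non-separable sensor, however noisy, restores the full difficulty of zero-sum POSGs, even if the private state of each player is a single bit. This is our main result. (3) We show that separability also characterizes when the information of the players can be summarized in a compact space. (4) We classify the games in which the sensor is the only link between the players.

## Related Work

Finite-dimensional beliefs are known to suffice for games with public actions and observations (Ghosh, McDonald, and Sinha 2004), for one-sided games (Horák, Bošanský, and Pěchouček 2017), and for PO-POSGs. Concave-convex value functions go back to Mertens and Zamir (1971). Our positive result is a fairly direct extension of this work. Algorithms for general zero-sum POSGs instead use distributions over histories, whose dimension grows with time (Delage et al. 2022; Escudie et al. 2025). Gensbittel, Pęski, and Renault (2022) showed that the space of all information structures is not totally bounded when distance is measured by values.

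Feige and Kilian (1997) proved that games with a polynomial-time referee and private messages capture EXP. This is the only hardness result that we use. Their referee has a large memory that is hidden from both players. Restricted orders of interaction with the referee give PSPACE (Gutoski and Wu 2013). We know of no earlier classification of zero-sum POSGs by their observation kernel.

Our rank condition comes from cryptography. The two-party functionalities that violate it are exactly those that are complete for passively secure computation (Kilian 2000; Maji, Prabhakaran, and Rosulek 2012). Replacing a trusted party in a game by a protocol is also a known idea (Dodis, Halevi, and Rabin 2000). The completeness theorems, however, let the memory of the parties grow with the computation and with the accuracy. We have one bit per player. Our reduction borrows authenticated storage with competing provers (Feige and Shamir 1992), computation on shares (Goldreich, Micali, and Wigderson 1987; Beaver 1991), the discarding of unfavorable trials (Maurer 1993), and scoring against a correlated signal (Brier 1950; Miller, Resnick, and Zeckhauser 2005). We prove the versions that we need. The new steps are a simulation from any non-separable sensor in constant memory, and its compression to one bit.

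## POSGs with a Sensor

**Definition 1.** A *sensor* is a rational probability kernel $W(y_1y_2|x_1x_2)$ on finite sets. Its matrix has rows $(x_1,y_1)$ and columns $(x_2,y_2)$. The sensor is *separable* if there are functions $f_i\ge0$ and labels $\ell_i$ such that
$$W(y_1y_2|x_1x_2)=f_1(x_1,y_1)\,f_2(x_2,y_2)\,\mathbf 1[\ell_1(x_1,y_1)=\ell_2(x_2,y_2)].\tag{1}$$

**Definition 2.** A *$W$-game* has a public state $p\in P$ and private states $s_i\in S_i$ for players $i\in\{1,2\}$. The initial public state is given, and the initial private states are drawn independently. All sets are finite. Each stage proceeds as follows.

1. Player $i$ sees $p$ and $s_i$ and privately chooses an action $a_i\in A_i$.
2. He privately sees a *setting* $e_i\sim\phi_i(\cdot|ps_ia_i)$, which determines his sensor input $x_i(e_i)$.
3. The sensor draws $(y_1,y_2)$, and player $i$ sees $y_i$.
4. He *emits* an observation $o_i\sim Z_i(\cdot|ps_ia_ie_iy_i)$, which both players see.
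5. His next state is drawn from $T_i(\cdot|ps_ia_ie_iy_io_1o_2)$. The next public state is a function of $(p,o_1,o_2)$.

The players remember everything they see. Player 1 receives an unobserved reward $r^{(t)}=R(ps_1s_2a_1a_2)\in[-1,1]$. His utility $u_1$ is the expectation of $(1-\gamma)\sum_t\gamma^{t-1}r^{(t)}$, and $u_2=-u_1$. We write $k=\max_i|S_i|$.

Every PO-POSG is a $W$-game that ignores the sensor. We list the public state separately so that $k$ counts only what is hidden from the opponent. The value $\operatorname{val}G$ exists because it is approximated by the values of finite truncations.

The *value problem* takes a game $G$ given by rational tables, and integers $H$ and $1/\epsilon$ in unary, where $\gamma\le1-1/H$. It asks for $\operatorname{val}G$ within $\epsilon$. Truncation and the sequence-form linear program solve it in exponential time (Koller, Megiddo, and von Stengel 1994).

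**Theorem 1.** *Fix a sensor $W$.*

*(a) If $W$ is separable, the value problem for $W$-games is solvable in time $\operatorname{poly}(|G|)\cdot(kH/\epsilon)^{O(k)}$. It is also solvable in polynomial space, with no bound on $k$.*

*(b) If $W$ is not separable, the problem is EXP-complete for $k=2$, and the value problem for arbitrary zero-sum POSGs reduces to this case in polynomial time. For an absolute constant $k_0$, it is also EXP-complete with $k=k_0$ and $\epsilon=1/10$.*

For $k=1$ we have an ordinary stochastic game on $P$, which value iteration solves in polynomial time. Since $\mathrm P\ne\mathrm{EXP}$, **the problem with fixed $W$ and $k$ has a polynomial-time algorithm if and only if $k=1$ or $W$ is separable.**

The following test for separability is known (Maji, Prabhakaran, and Rosulek 2012).

**Lemma 1.** *A sensor is non-separable if and only if its matrix has a $2\times2$ submatrix $(M_{uv})_{u,v\in\{0,1\}}$, in some order of rows and columns, with*
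$$M_{00},M_{01},M_{10}>0,\qquad \rho:=\frac{M_{00}M_{11}}{M_{01}M_{10}}<1.\tag{2}$$

*Proof.* Under (1), three positive entries force all four labels to agree, and then $\rho=1$.

Conversely, suppose that no submatrix satisfies (2). Then three positive entries force the fourth to be positive. They also force $\rho=1$, because swapping the rows inverts $\rho$. Join a row to a column when their entry is positive. Every path of length three has a shortcut, so each component of this graph is complete bipartite. All $2\times2$ minors within a component vanish, so its block has rank one. Taking the components as labels gives (1) with rational $f_i$. □

## Value of Separable Games

Assume (1). After a stage, both players know $\omega=(o_1,o_2,\ell)$, where $\ell$ is their common label. Let $p_\omega$ be the next public state. For a nonnegative vector $\xi_i$ on $S_i\times A_i$, define
$$(F_i^\omega\xi_i)(s')=\sum_{\substack{s,a,e,y:\\ \ell_i(x_i(e),y)=\ell}}\xi_i(s,a)\,\phi_i(e|psa)\,f_i(x_i(e),y)\,Z_i(o_i|psaey)\,T_i(s'|psaey\,o_1o_2).$$
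If the two state-action pairs are independent with laws $\xi_1,\xi_2$, then $(\omega,s_1',s_2')$ has probability $(F_1^\omega\xi_1)(s_1')\,(F_2^\omega\xi_2)(s_2')$. With $\|\cdot\|$ the $\ell_1$ norm, it follows that
$$\sum_\omega\|F_1^\omega\xi_1\|\,\|F_2^\omega\xi_2\|=\|\xi_1\|\,\|\xi_2\|.\tag{3}$$

Let $V(p,b_1,b_2)$ be the value when $s_i$ has initial law $b_i$. We extend $V$ to nonnegative vectors by homogeneity in each $b_i$. Write $R_p(\xi_1,\xi_2)$ for the bilinear extension of the reward.

**Lemma 2.** *The function $V$ is concave in $b_1$ and convex in $b_2$. It is $\|b_2\|$-Lipschitz in $b_1$ and $\|b_1\|$-Lipschitz in $b_2$. Moreover, $V(p,b_1,b_2)=\max_{\xi_1}\min_{\xi_2}Q=\min_{\xi_2}\max_{\xi_1}Q$, where $\xi_i$ has marginal $b_i$ and*
$$Q(\xi_1,\xi_2)=(1-\gamma)R_p(\xi_1,\xi_2)+\gamma\sum_\omega V(p_\omega,F_1^\omega\xi_1,F_2^\omega\xi_2).\tag{4}$$

*Proof.* For fixed strategies, the utility is bilinear in $(b_1,b_2)$ with coefficients in $[-1,1]$. This gives the Lipschitz bounds. Against a fixed strategy, player 1 optimizes separately in each initial state, so his best-response utility is linear in $b_1$. As an infimum of such functions, $V$ is concave in $b_1$. Convexity in $b_2$ is symmetric.

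Fix the first-stage behavior $(\xi_1,\xi_2)$. By (1), the two first-stage histories are independent given $\omega$. The part of a player's history other than $\omega$ and his new state therefore acts as private randomization. Hence the game with this first stage fixed has value $Q(\xi_1,\xi_2)$. Allowing the continuation strategy of player 1 to depend on $\xi_2$ can only help him, so $V\le\max\min Q$. Symmetrically, $V\ge\min\max Q$. Since $\max\min Q\le\min\max Q$, all three are equal. □

### Algorithm

*Proof of Theorem 1(a).* Let $D_i$ be the set of distributions on $S_i$ whose coordinates are multiples of $1/m$. For a table $U$ on $P\times D_1\times D_2$, define
$$(\Phi U)(p,b_1,b_2)=\max_{\xi_1,\lambda_1}\min_{\xi_2,\lambda_2}\Big[(1-\gamma)R_p(\xi_1,\xi_2)+\gamma\sum_{\omega,d_1,d_2}\lambda_1^\omega(d_1)\lambda_2^\omega(d_2)U(p_\omega,d_1,d_2)\Big].$$
Here $\xi_i$ has marginal $b_i$, $\lambda_i^\omega\ge0$, and $\sum_{d\in D_i}\lambda_i^\omega(d)\,d=F_i^\omega\xi_i$. This is a bilinear game on two polytopes, so one linear program computes each entry. By (3), $\Phi$ is a $\gamma$-contraction.

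We claim that $|\Phi V-V|\le k/m$ on the grid. Every distribution is a convex combination of grid points obtained by rounding its coordinates up or down. These points lie within distance $k/m$ of it. Let player 1 use an optimal $\xi_1$ from Lemma 2, with such combinations as $\lambda_1^\omega$. By convexity, replacing $\lambda_2^\omega$ by the single vector $F_2^\omega\xi_2$ cannot increase the objective. By the Lipschitz bound and (3), doing the same for $\lambda_1^\omega$ changes it by at most $k/m$. Thus $\Phi V\ge V-k/m$, and the other inequality is symmetric.

Take $m=\lceil4kH/\epsilon\rceil$ and $N=\lceil H\ln(4/\epsilon)\rceil$. Apply $\Phi$ to the zero table $N$ times, rounding entries to multiples of $1/m$. The last application is made at the initial beliefs, where the same bounds hold. The error is at most $\gamma^N+H(k+1)/m\le\epsilon$. Since $|D_i|\le(m+1)^k$, the time bound follows.

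For the space bound, evaluate (4) by depth-first recursion to depth $N$. Enumerate only action probabilities that are multiples of $1/m'$. By (3) and the Lipschitz bounds, this adds an error of at most $\|b_1\|\|b_2\|(|A_1|+|A_2|)/m'$ at each level. So $m'=\lceil2H(|A_1|+|A_2|)/\epsilon\rceil$ suffices. All numbers in the recursion have a common denominator of polynomial length. □

## Hardness of Non-Separable Games

We start from a game run by a referee with a large hidden memory. We first reduce this memory to a constant number of bits. We then replace the referee by the two private states and the sensor. Finally, we compress each private state to one bit.

A *finite* $W$-game stops after a fixed number of stages, which the public state counts. Its utility is the undiscounted sum of the rewards, and these may exceed 1. We restore discounting at the end.

**Definition 3.** A game $G'$ *emulates* $G$ with scale $\chi>0$ and error $\eta$ if each player has a map $\mathrm{up}$ from his strategies in $G$ to those in $G'$, and a map $\mathrm{down}$ in the other direction, with the following property. For either player $h$, his opponent $d$, and all strategies $\sigma_h$ in $G$ and $\sigma_d'$ in $G'$,
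$$u_d'(\mathrm{up}\,\sigma_h,\ \sigma_d')\le\chi\,u_d(\sigma_h,\ \mathrm{down}\,\sigma_d')+\eta.$$

We call $h$ the *honest* player and $d$ the *deviator*. Taking $\sigma_h$ optimal for each player in turn gives $|\operatorname{val}G'-\chi\operatorname{val}G|\le\eta$. It also follows that $\mathrm{down}$ maps optimal strategies to $2\eta/\chi$-optimal ones.

**Definition 4.** A *program* is a publicly known sequence of instructions on hidden Boolean registers, which are initially zero. An instruction either shows one register privately to one player, or overwrites one register. The new content is a fair coin, the NAND of two registers, or a bit privately chosen by one player. The payoff is a function of the final registers. A program is *Boolean* if it pays $2w-1$ for a designated register $w$.

Feige and Kilian (1997) proved the following. Every language in EXP has a probabilistic polynomial-time referee that exchanges private messages with two players. On inputs in the language, player 1 can force acceptance with probability at least $2/3$. On other inputs, player 2 can force rejection with probability at least $2/3$. Writing the referee as a circuit shows that it is EXP-hard to distinguish Boolean programs of value at least $1/3$ from those of value at most $-1/3$.

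Any discounted zero-sum POSG can also be converted in polynomial time to a Boolean program whose value is within $\epsilon$ of its own. We truncate the play, approximate probabilities by dyadic numbers, and pay a random sign whose mean approximates the accumulated utility.

### Storing the memory with the players

**Lemma 3.** *There is an absolute constant $n_0$ such that every Boolean program $\Pi$ is emulated, with scale $1/2$ and error $0$, by a program with $n_0$ registers and payoffs in $[-1,1]$. The new program is computable in polynomial time.*

*Proof.* We keep the registers of $\Pi$ in a first-in first-out queue. An instruction takes two full rotations of the queue, one to read the operands and one to write the result.

Following the idea of Feige and Shamir (1992), the queue is a chain of authenticated packets. Player 1 is shown the odd packets and player 2 the even ones. Let $K_t=(\alpha_t,\beta_t)$, $t\ge0$, be independent uniform pairs over the field with 16 elements. Nobody sees $K_0$. Packet $t\ge1$ consists of a bit $m_t$, the key $K_t$, and the tag
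$$\beta_{t-1}+m_t\alpha_{t-1}+\alpha_t\alpha_{t-1}^2+\beta_t\alpha_{t-1}^3.\tag{5}$$

To push a bit $w$, the program draws a coin $c$ and writes two packets with bits $c$ and $c\oplus w$. To pop, it asks the holders to return the next two packets in order. It checks each by (5), using the key of the previously returned packet, or $K_0$ for the first. The program retains only the last key written and the last key read, so a constant number of registers suffices. The first player to fail a check gets final utility $-1$. If nobody fails, the program pays half the payoff of $\Pi$.

The honest player returns his packets unchanged and otherwise follows $\sigma_h$. Consider the play up to the first false packet returned by $d$. So far all checks succeed and the queue is correct. Let $t$ be a packet of $d$. The key $K_{t-1}$ is either $K_0$ or is merely stored by $h$. It therefore affects the view of $d$ only through the tag of packet $t$. In that packet, the bit is masked by $c$, the key is fresh, and the tag is masked by $\beta_{t-1}$. Hence the packet is uniform and independent of the earlier play of $\Pi$ and the earlier view of $d$. Moreover, $\alpha_{t-1}$ remains uniform given the view of $d$ and the play of $\Pi$.

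The strategy $\mathrm{down}\,\sigma_d'$ feeds uniform packets to $\sigma_d'$ and copies its choices until it returns a false packet. After that it plays arbitrarily. If no packet is false, the utility is exactly half that in $\Pi$. The first false packet, say packet $t$, passes only if $\alpha_{t-1}$ is a root of a nonzero polynomial of degree at most three that is determined by the view of $d$. His conditional utility is then at most $3/16-13/16<-1/2$. This is less than half of any payoff of $\Pi$. □

### Replacing the referee by the sensor

Fix a submatrix satisfying (2), with rows $(x_1^u,y_1^u)$ and columns $(x_2^v,y_2^v)$. A *test* on a bit $u$ of player 1 and a bit $v$ of player 2 takes one stage. The sensor inputs are $x_1^u$ and $x_2^v$.

- If $y_1=y_1^u$, player 1 emits "pass" with probability $M_{10}$ for $u=0$ and $M_{00}$ for $u=1$.
- If $y_2=y_2^v$, player 2 emits "pass" with probability $M_{01}$ for $v=0$ and $M_{00}$ for $v=1$.

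In all other cases they emit "fail". These rules are part of the kernels $\phi_i,Z_i$, so the players cannot deviate from them. With the convention $0^0=1$,
$$\Pr[\text{both pass}\mid u,v]=\kappa\rho^{uv},\qquad\kappa=M_{00}M_{01}M_{10}>0.\tag{6}$$
When both pass, each player's sensor output is determined by his own bit.

A *trial* is a block of fresh private draws and tests in which actions are ignored. It *succeeds* if both players pass every test. To *repeat* a trial whose success probability is at least $\pi$, we schedule $\lceil\pi^{-1}\ln(1/\delta)\rceil$ copies and idle after the first success. This needs a counter and two flags in the public state. Some copy succeeds with probability at least $1-\delta$. Given this event, the successful copy has the law of one trial conditioned on success. It is independent of its index and of the failed copies.

Outside tests, the sensor has fixed inputs and the kernels ignore its outputs. These outputs, the failed copies and the index are independent of everything else. Below, $\mathrm{up}$ always ignores this data and $\mathrm{down}$ samples it privately, so we omit it from the players' views.

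**Lemma 4.** *There is an absolute constant $k_0$ such that every program from Lemma 3 is emulated, with scale $1$ and error $\eta$, by a finite $W$-game with $k_0$ private states per player. The game is computable in time polynomial in the program length and $1/\eta$. Its initial states are fixed, its only reward is a terminal reward in $[-1,1]$ determined by the private states, and $T_i$ does not depend on $(o_1,o_2)$.*

*Proof.* We first produce bits $(\alpha_i,\beta_i)$ in the state of each player $i$ that are uniform subject to
$$\beta_1\oplus\beta_2=\alpha_1\alpha_2.\tag{7}$$
In a trial, each player draws his two bits uniformly. For each of the eight joint outcomes that violate (7), we run $m$ tests. In these tests, a player's bit is 1 exactly when his draw equals his half of that outcome.

By (6), a draw satisfying (7) succeeds with probability $\kappa^{8m}$. Any other draw succeeds with probability $\kappa^{8m}\rho^m$. Choose $m=O(\log(1/\delta))$ with $\rho^m\le\delta$, and repeat the trial with $\pi=\kappa^{8m}/2$. This takes $\operatorname{poly}(1/\delta)$ stages and two private bits per player. With probability at least $1-2\delta$, we obtain a draw satisfying (7). Given this event, the draw is exactly uniform on (7), and each player has seen only a function of his own half.

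Each register $w$ is now kept as $w^1\oplus w^2$, with the share $w^i$ in the state of player $i$. The instructions are executed as follows.

- For a coin, both shares are drawn uniformly.
- For a choice of player $i$, his share becomes his action and the other share becomes zero.
- To show a register to player $i$, the opponent emits his share.
- For a NAND, we expand the product of the two registers into four products of shares. Two of them are local. Each of the others multiplies a bit $u$ of player 1 by a bit $v$ of player 2. Using a fresh draw from (7), the players emit $\bar u=u\oplus\alpha_1$ and $\bar v=v\oplus\alpha_2$. Then $u\bar v\oplus\beta_1$ and $\bar u\alpha_2\oplus\beta_2$ are shares of $uv$. Each player adds up his terms, and player 1 flips his result.

Emitted bits are stored in the public state and used in the next stage, so $T_i$ does not depend on the current emissions. The terminal reward is computed from the shares. A private state has $n_0+O(1)$ bits. The public state is a clock and $O(1)$ bits.

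The draws from (7) involve no decisions, so they may be sampled before the play. Conditioning on all of them being valid changes any utility by at most $4\delta$ per draw. We choose $\delta$ so that the total is at most $\eta$.

After this conditioning, the registers are computed correctly. The honest player reconstructs the bits shown to him and follows $\sigma_h$. The deviator's share of a coin is uniform and independent of the coin. In a multiplication, he sees $\alpha_d$, $\beta_d$ and the bit emitted by $h$. These three bits are uniform and independent of the past, because $(\alpha_d,\beta_d,\alpha_h)$ is uniform under (7). When a register is shown to him, the emitted share is determined by that register and his own share. So $\mathrm{down}$ can generate his whole view, step by step, from his view of the program, and copy the choices of $\sigma_d'$. The utilities are then equal. □

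### One bit per player

A single bit cannot store the state of Lemma 4. However, a player's *belief* about his opponent's bit can take many values, and rewards can make him report this belief truthfully. We use the belief as the key that decrypts his state.

Fix integers $r,q\ge2$. A *deal* for player $i$, with opponent $j$, repeats the following trial. The state $s_j\in\{0,1\}$ is overwritten by a fair coin, and $r$ tests follow. In test $t$, the bit $u_t$ of player $i$ is a fresh fair coin. The bit $v_t$ of player $j$ is $s_j$ times a fresh coin that equals 1 with probability $1/r$. These bits are settings, so they occupy no state, and $s_i$ is untouched. The trial succeeds with probability at least $\kappa^r/2$.

In the successful trial, we call $c=\sum_tu_t$ the *pad* of player $i$ and $w=s_j$ its *witness*. The pad is recorded only in the history of player $i$.

**Lemma 5.** *Let $\nu=1-(1-\rho)/r$ and $\zeta=(1+\cos(\pi/q))/2<1$. A deal conditioned on success has the following properties.*

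*(1) Given the view of player $i$, the witness is 1 with probability $\theta_c=\nu^c/(1+\nu^c)$. For distinct $c,c'\in\{0,\dots,r\}$, we have $|\theta_c-\theta_{c'}|\ge\Delta:=(1-\rho)/(16r)$.*

*(2) Replacing $c\bmod q$ by an independent uniform residue changes its joint law with the view of player $j$ by at most $q\zeta^r$ in total variation.*

*Proof.* By (6), the trial succeeds with probability $\kappa^r\nu^{wc}$ given $w$ and $u_1,\dots,u_r$. Bayes' rule gives $\theta_c$. Since $\nu^r\ge(1-1/r)^r\ge1/4$, we have $\theta_c-\theta_{c+1}\ge\nu^c(1-\nu)/4\ge\Delta$.

Given success and $w$, the pairs $(u_t,v_t)$ are independent, and $v_t=0$ with probability at least $1/2$. Given also all the $v_t$, the $u_t$ are independent, and $u_t$ is fair whenever $v_t=0$. If there are $n$ such indices, every nontrivial Fourier coefficient of $c\bmod q$ has modulus at most $\cos(\pi/q)^n$. The distance from uniform is then at most $q\cos(\pi/q)^n$. Its expectation is at most $q\zeta^r$. □

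A *declaration* of a pad is a private action $\hat c\in\{0,\dots,r\}$. When it is scored against a bit $w$ with stake $B$, the player pays his opponent the fine $B\,J(\hat c,w)$, where
$$J(\hat c,w)=(w-\theta_{\hat c})^2-\mathbb E[\theta_c(1-\theta_c)].$$
The last term is a constant, computed for a successful deal. Thus $|J|\le1$, and
$$\mathbb E\,J(c,w)=0,\qquad \mathbb E[J(\hat c,w)-J(c,w)\mid c]=(\theta_{\hat c}-\theta_c)^2\tag{8}$$
for each fixed $\hat c$. Rewards are unobserved, so a fine reveals nothing.

Pads must be renewed, and a new deal erases the old witness. We therefore save that witness under the opponent's pad until the state has been encrypted again. Two levels of stakes keep the opponent from tampering with it.

**Lemma 6.** *A game $G$ from Lemma 4 is emulated, with scale $1$ and error $\eta$, by a finite $W$-game with $k=2$. The time to construct it and the magnitude of its rewards are polynomial in $|G|$ and $1/\eta$.*

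*Proof.* Let $G$ have $L$ stages and private states $z_i\in\mathbb Z_{k_0}$, initially zero. Put $q=2k_0^2$. We identify $c\bmod q$ with a triple of *masks* $\mu_1(c),\mu_2(c)\in\mathbb Z_{k_0}$ and $\mu_3(c)\in\mathbb Z_2$. The stakes are
$$B_{\rm lo}=2/\Delta^2,\qquad B_{\rm hi}=(2+B_{\rm lo})/\Delta^2.$$
Unless stated otherwise, a declaration concerns the player's current pad and is scored against the opponent's private state with stake $B_{\rm hi}$.

*Construction.* The new public state contains that of $G$, a clock, the flags for repetition, and ciphertexts $C_1,C_2\in\mathbb Z_{k_0}$ and $D\in\mathbb Z_2$. The game opens with a deal for each player. Each player then declares his pad and emits $C_i=\mu_1(\hat c_i)$. Every stage of $G$ is replaced by step 1 below, then steps 2–4 with $(i,j)=(1,2)$, and then steps 2–4 with $(i,j)=(2,1)$. The private states change only in deals.

1. **Move.** Each player $i$ declares his pad and chooses an action of $G$. The stage of $G$ is executed with $z_i=C_i-\mu_1(\hat c_i)$. Along with $o_i$, he emits the new ciphertext $C_i=z_i'+\mu_2(\hat c_i)$, where $z_i'$ is drawn from $T_i$. This is a valid emission because $T_i$ does not depend on $(o_1,o_2)$.
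2. **Save.** Player $j$ declares his pad and emits $D=s_j\oplus\mu_3(\hat c_j)$.
3. **Deal.** Player $i$ receives a new pad $c_i'$. This overwrites $s_j$.
4. **Transfer.** Player $j$ declares his pad, and player $i$ declares his new pad. Player $i$ also declares his old pad, which is scored against $D\oplus\mu_3(\hat c_j)$ with stake $B_{\rm lo}$. He emits the new ciphertext $C_i-\mu_2(\hat c_i)+\mu_1(\hat c_i')$.

At the end, both players declare their pads. The terminal reward of $G$ is paid on the states $C_i-\mu_1(\hat c_i)$. There are $n=2L+2$ deals and $10L+4$ declarations. The absolute rewards therefore sum to at most $\Lambda=1+(10L+4)B_{\rm hi}$.

The honest player declares truthfully, decrypts his own states, and follows $\sigma_h$. We bound the utility of $d$ in four steps.

*Removing the truthful fines.* Deals involve no decisions, so we sample them in advance and condition on their success. This changes the utility by at most $2\Lambda n\delta$. From every fine, subtract the fine for the true pad and its true witness. By (8), this does not change the expectation.

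The declarations of $d$ are always scored against the true witness. A remaining fine of $h$ is nonzero only if his old pad is scored against a wrong bit. This requires a false high-stake declaration by $d$ in the corresponding Save or Transfer, and it gains $d$ at most $B_{\rm lo}$. Hence the adjusted payoff of $d$ is at most
$$X=g_d+\sum\Big(B_{\rm lo}\,\mathbf 1[B=B_{\rm hi},\ \hat c\ne c]-B\big(J(\hat c,w)-J(c,w)\big)\Big).\tag{9}$$
Here $g_d$ is his terminal reward, and the sum runs over his declarations, each with its stake $B$, true pad $c$ and witness $w$. We have $|X|\le2\Lambda$.

*Making the masks uniform.* The pads of $h$ affect $X$ and the view of $d$ outside the deals only through their residues modulo $q$. Replace these by independent uniform residues. By Lemma 5(2), $\mathbb EX$ changes by at most $4\Lambda nq\zeta^r$. Every ciphertext emitted by $h$ is a plaintext plus a mask that is used for no other plaintext. So these ciphertexts are now fresh uniform symbols.

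*Bounding the gain from false declarations.* After its deal, a witness of $d$ can affect his view only through the ciphertext $D$ emitted by $h$. This ciphertext is now independent of it. So at every declaration, his posterior on the witness is still $\theta_c$, whatever he has declared before. By (8) and Lemma 5(1), a false declaration contributes at most $-B_{\rm lo}\Delta^2=-2$ or $B_{\rm lo}-B_{\rm hi}\Delta^2=-2$ to (9) in conditional expectation. A true declaration contributes zero. Therefore
$$\mathbb EX\le\mathbb Eg_d-2\Pr[d\text{ makes a false declaration}].\tag{10}$$

*Simulating the deviator.* The strategy $\mathrm{down}\,\sigma_d'$ samples the deviator's side of all deals and draws the ciphertexts of $h$ uniformly. It computes his own ciphertexts from these data and his states in $G$. It copies the actions of $\sigma_d'$ until the first false declaration and then plays arbitrarily. Up to that moment, the two plays can be coupled to coincide. Their terminal rewards thus differ only after a false declaration, and then by at most 2. By (10), $\mathbb EX\le u_d(\sigma_h,\mathrm{down}\,\sigma_d')$.

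The total error is at most $2\Lambda n\delta+4\Lambda nq\zeta^r$. Here $q$ and $\zeta<1$ are constants, and $\Lambda=O(Lr^4)$. The error is at most $\eta$ for some $r=O(\log(L/\eta))$ and $\delta=\eta/(4\Lambda n)$. A deal then takes $O(r\kappa^{-r}\log(1/\delta))$ stages, which is polynomial. □

We can now complete the main result.

*Proof of Theorem 1(b).* Apply Lemmas 3, 4 and 6 to a Boolean program $\Pi$. We obtain a finite $W$-game with $k=2$ and $L'$ stages whose value is within $2\eta$ of $\frac12\operatorname{val}\Pi$. Divide its rewards by $\Lambda$, append an absorbing public state with reward zero, and set $\gamma=1-1/H$ with $H=\lceil\Lambda L'^2/\eta\rceil$. Since $1-\gamma^t\le t/H$, the resulting game $G^*$ satisfies
$$\big|2H\Lambda\operatorname{val}G^*-\operatorname{val}\Pi\big|\le6\eta.$$
Solving $G^*$ to accuracy $\eta/(H\Lambda)$ therefore gives $\operatorname{val}\Pi$ within $8\eta$. This proves both EXP-hardness and the reduction from arbitrary POSGs.

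For constant accuracy, stop after Lemma 4. Freeze the final states and pay the terminal reward in every later stage. For a small constant $\eta$ and $H=O(L)$, the discounted value is within $1/30$ of $\frac12\operatorname{val}\Pi$. On the hard programs it is at least $2/15$ or at most $-2/15$, so accuracy $1/10$ decides between them. □

## Consequences

### Nested beliefs

Theorem 1 concerns running time. The same condition decides whether a compact belief space exists at all.

Fix $S_1$ and $S_2$. An *opening* is a finite $W$-game on these sets with no decisions and no rewards. Let $\operatorname{val}(A,G)$ be the value of the discounted $W$-game $G$ when its initial private states are produced by the opening $A$, whose histories the players remember. Adapting the distance of Gensbittel, Pęski, and Renault (2022), let
$$\operatorname{dist}(A,A')=\sup_G|\operatorname{val}(A,G)-\operatorname{val}(A',G)|.$$
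The openings are *totally bounded* if, for each accuracy, finitely many of them approximate all the others, regardless of length.

**Theorem 2.** *The openings are totally bounded for all $S_1,S_2$ if and only if $W$ is separable.*

*Proof.* Let $W$ be separable. By induction from (1), the two histories are independent given the sequence of outcomes $\omega$. Hence $\operatorname{val}(A,G)=\mathbb E\,V(p,b_1,b_2)$, where the law of the posterior pair $(b_1,b_2)$ depends only on $A$. By Lemma 2, $\operatorname{dist}$ is at most the Wasserstein distance between these laws. The laws on a product of two simplices form a compact space in that distance.

Let $W$ be non-separable. For $z\in\{0,1\}^n$ and $j\le n$, use the queue of Lemma 3 to push $z$ and then pop $j$ bits. If all checks succeed, pay $\pm1/2$ according to the last bit. The proof of Lemma 3 shows that the value is $z_j-1/2$. Pushing requires no decisions. So Lemma 4, with parameters depending only on $n$, turns this program into an opening $A_z$ followed by a game $G_j$. With discounting as in the constant-accuracy case above, we can make $\operatorname{val}(A_z,G_j)$ lie within $1/4$ of $z_j-1/2$. For every $n$, this gives $2^n$ openings on $k_0$ states at pairwise distance at least $1/2$. □

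### Games without public observations

Call a $W$-game *silent* if each player has only one possible emission. The sensor is then the only link between the players. Say that $W$ *informs* player $i$ if, for some $x_i$, the law of $y_i$ depends on the opponent's input.

**Theorem 3.** *If $W$ is non-separable and informs both players, the value problem for silent $W$-games is EXP-complete, already for an absolute constant $k$. For every other $W$, it is solvable in polynomial space.*

*Proof.* For hardness, take the game of Lemma 4. Each player keeps a private copy of the $O(1)$ public bits, and emissions are sent through the sensor one bit at a time. For a suitable fixed input of the receiver, the sender has two inputs under which some output $y$ has probabilities $p_0<p_1$. They encode 0 and 1.

We decode by looking for runs, as in Cover (1969). The sender holds his input for $K=\lceil p_1^{-m}\ln(1/\delta)\rceil$ blocks of $m$ stages. The receiver decodes 1 exactly when some block consists entirely of $y$. This needs two bits of state. The error probabilities are at most $Kp_0^m$ and $\exp(-Kp_1^m)$, and both are at most $\delta$ for some $m=O(\log(1/\delta))$. Conditioning each transmission on correct decoding changes the utility by at most $2\delta$ per bit. The law of the outputs then depends only on the bit sent, which was public in the original game. So $\mathrm{down}$ can sample them, and we have an emulation with arbitrarily small inverse-polynomial error. Discounting is restored as before.

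For the upper bound, Theorem 1(a) covers separable sensors. Otherwise, assume by symmetry that $W$ does not inform player 1, and truncate the game to $N$ stages. We can write $W=W_1(y_1|x_1)W_2(y_2|x_1y_1x_2)$. The law $\mu_\sigma$ of the history of player 1 therefore depends only on his own strategy $\sigma$. Moreover, $u_1(\sigma,\tau)=\langle\mu_\sigma,g_\tau\rangle$, where $g_\tau$ is the expected utility given that history. This function does not depend on $\sigma$ and takes values in $[-1,1]$.

The laws $\mu_\sigma$ form a convex set. Their relative entropy $\Psi$ with respect to uniformly random play is at most $N\ln|A_1|$, and it is 1-strongly convex in $\ell_1$. For $t=1,\dots,T$, let $\mu_t$ maximize
$$\sum_{j<t}\langle\mu,g_{\tau_j}\rangle-\Psi(\mu)/\eta.$$
Let $\sigma_t$ be a strategy with $\|\mu_{\sigma_t}-\mu_t\|\le\eta$, and let $\tau_t$ be a pure best response to it. This is the follow-the-regularized-leader method. Its regret is at most $N\ln|A_1|/\eta+\eta T$ (Shalev-Shwartz 2012). For $T\ge N\ln|A_1|/\eta^2$, the average of $u_1(\sigma_t,\tau_t)$ is therefore within $3\eta$ of the truncated value.

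We obtain $\sigma_t$ by backward induction on the histories of player 1, with a soft maximum at his decisions. Soft maxima and averages are nonexpansive, so polynomially many bits of precision suffice. We obtain $\tau_t$ by exact backward induction with fixed tie-breaking. Recomputing every required entry on demand gives a recursion of depth $O(TN)$ with polynomial space at each level. □

### Examples

Lemma 1 classifies common sensors by inspection. In the table, noise flips a bit with a fixed rational probability other than $0$, $1/2$ or $1$.

| Sensor added to a PO-POSG | Value problem for fixed $k\ge2$ |
|---|---|
| Noisy reading of one player's bit, seen by both | polynomial time |
| The same reading, seen only by his opponent | EXP-complete |
| Public reading of $x_1\oplus x_2$ | polynomial time |
| Noisy public reading of $x_1\oplus x_2$ | EXP-complete |
| Public alarm when $x_1=x_2$, with at least three locations | EXP-complete |
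| Public report of the cell containing $(x_1,x_2)$ in a partition into rectangles | polynomial time |

The last row includes partitions that no public conversation can compute without revealing more than the cell (Kushilevitz 1992).

## Conclusions

We classified all extensions of PO-POSGs by a fixed finite sensor. Belief-based value iteration survives when the two players' information is independent given a label that both of them see. Every other sensor allows one private bit per player to encode all zero-sum POSGs. In this sense, the factorization of Horák and Bošanský extends to separable sensors and no further.

The lower bounds concern the worst case. The hard games use a public clock of polynomial length, the degree of the reduction depends on the sensor, and the case $k=2$ uses inverse-polynomial accuracy. Larger tractable classes must restrict something besides the type of sensor, such as the geometry of movement or the number of times the sensor is used. We leave open whether $k=2$ is hard at constant accuracy, and how to classify sensors whose alarm always ends the game.

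## References

Beaver, D. 1991. Efficient multiparty protocols using circuit randomization. In *CRYPTO*.

Brier, G. W. 1950. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78(1).

Cover, T. M. 1969. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40(3).

Delage, A.; Buffet, O.; Dibangoye, J. S.; and Saffidine, A. 2022. HSVI can solve zero-sum partially observable stochastic games. arXiv:2210.14640.

Dodis, Y.; Halevi, S.; and Rabin, T. 2000. A cryptographic solution to a game theoretic problem. In *CRYPTO*.

Escudie, E. C.; Sabatelli, M.; Buffet, O.; and Dibangoye, J. S. 2025. ε-optimally solving two-player zero-sum POSGs. arXiv:2511.11282.

Feige, U., and Kilian, J. 1997. Making games short. In *STOC*.

Feige, U., and Shamir, A. 1992. Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences* 44(2).

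Gensbittel, F.; Pęski, M.; and Renault, J. 2022. Value-based distance between information structures. *Theoretical Economics* 17(3).

Ghosh, M. K.; McDonald, D.; and Sinha, S. 2004. Zero-sum stochastic games with partial information. *Journal of Optimization Theory and Applications* 121(1).

Goldreich, O.; Micali, S.; and Wigderson, A. 1987. How to play any mental game. In *STOC*.

Gutoski, G., and Wu, X. 2013. Parallel approximation of min-max problems. *Computational Complexity* 22(2).

Horák, K., and Bošanský, B. 2019. Solving partially observable stochastic games with public observations. In *AAAI*.

Horák, K.; Bošanský, B.; and Pěchouček, M. 2017. Heuristic search value iteration for one-sided partially observable stochastic games. In *AAAI*.

Kilian, J. 2000. More general completeness theorems for secure two-party computation. In *STOC*.

Koller, D.; Megiddo, N.; and von Stengel, B. 1994. Fast algorithms for finding randomized strategies in game trees. In *STOC*.

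Kushilevitz, E. 1992. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics* 5(2).

Maji, H. K.; Prabhakaran, M.; and Rosulek, M. 2012. A unified characterization of completeness and triviality for secure function evaluation. In *INDOCRYPT*.

Maurer, U. M. 1993. Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory* 39(3).

Mertens, J.-F., and Zamir, S. 1971. The value of two-person zero-sum repeated games with lack of information on both sides. *International Journal of Game Theory* 1.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51(9).

Shalev-Shwartz, S. 2012. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4(2).
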